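\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{The minimax mean regret of bandits with decreasing fidelity rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the adversarial \emph{loyalty-points} bandit problem, each of $K$ arms pays a base reward chosen by an oblivious adversary, plus a known fidelity reward determined by how often the arm has been played. For nonincreasing fidelity rewards, Lugosi, Pike-Burke and Savalle obtained mean regret $O(K\sqrt{T\log T})$ by aggregating exponentially many experts. We first reduce this to $7\sqrt{KT}$, the optimal worst-case order, with an efficient algorithm. Our main result is a bound adapted to the given fidelity functions. It is expressed through an explicit modulus of flatness and requires no smoothness or strong concavity. It is optimal up to logarithmic factors for \emph{every} collection of nonincreasing fidelity functions whose values stay bounded away from $1$. For linear decay the minimax mean regret is of order $\min\{KT^{1/3},\sqrt{KT}\}$. For two arms with decay $n^{-\beta}$, $0<\beta<1/2$, it is of order $T^\beta\log T$, so the logarithm in our upper bound is needed.
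\end{abstract}

\section{Introduction}

Consider a music service that picks one playlist for a listener every morning. The listener's enjoyment depends on mood and weather, for which the service has no model. It also depends on how often the playlist has been heard, and this fatigue can be measured beforehand on other listeners. Fatigue seems to complicate the task, since the service must now look for a good mixture of playlists. But it also helps. If every playlist loses appeal with use, then the best mixture moves only a little when the listener's tastes are slightly misjudged.

This is the \emph{loyalty-points} model with decreasing fidelity rewards of Lugosi, Pike-Burke and Savalle \cite{LPS}. They measure performance by the \emph{mean regret}, which compares the player with the best allocation of $T$ plays for the average base rewards. Their Theorem~3 (we follow the numbering of the arXiv version) bounds it by $O(K\sqrt{T\log T})$. The forecaster aggregates a cover of the simplex, and the authors ask for an efficient alternative.

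The aim of this paper is to find the minimax mean regret $\Reg_T^*$ for given fidelity functions $f_1,\dots,f_K$. We show that it is governed by
\[
\Gamma(T)=\sup_{x,y}\ \sum_{j=1}^K\Big(\big|\sqrt{x_j}-\sqrt{y_j}\big|-|x_j-y_j|\,|f_j(x_j)-f_j(y_j)|\Big),
\]
where $x$ and $y$ range over the fractional allocations of $T$ plays. This quantity lies between $K/2$ and $\sqrt{2KT}$. We prove that
\begin{equation}\label{eq:main}
\frac{c\,\kappa^2\,\Gamma(T)}{\min\{K,\log T\}\log^2K}\ \le\ \Reg_T^*\ \le\ C\,\Gamma(T)\Big(1+\log\frac{2KT}{\Gamma(T)^2}\Big)
\end{equation}
for numerical constants $c,C>0$. The upper bound is our main result (Theorem~\ref{thm:main}). It holds for all nonincreasing fidelity functions with values in $[0,1]$, and it is always $O(\sqrt{KT})$. The lower bound holds when the values lie in $[0,1-\kappa]$; some restriction of this kind is necessary. Table~\ref{tab:summary} lists the resulting rates. We also answer two further questions of \cite{LPS} for this model: sublinear mean regret is impossible if the fidelity functions are unknown, or if the horizon is.

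\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Fidelity functions & Minimax mean regret & \\
\midrule
worst case & $\Theta(\sqrt{KT})$ & Theorem~\ref{thm:worst}\\
any given ones with values in $[0,1-\kappa]$ & $\Gamma(T)$, up to logarithmic factors & Theorems~\ref{thm:lower}, \ref{thm:main}\\
$f_j(n)=(1-n/T)/2$ & $\Theta(\min\{KT^{1/3},\sqrt{KT}\})$ & Theorem~\ref{thm:examples}\\
$f_j(n)=n^{-\beta}/2$ & $K(T/K)^\beta$, up to $\log(T/K)$ & Theorem~\ref{thm:examples}\\
$f_j(n)=n^{-\beta}/2$ and $K=2$ & $\Theta(T^\beta\log T)$ & Theorem~\ref{thm:examples}\\
\bottomrule
\end{tabular}
\caption{Results for adversarial base rewards, with $\kappa>0$ and $0<\beta<1/2$ fixed. The bound of \cite{LPS} is $O(K\sqrt{T\log T})$ in every row.}
\label{tab:summary}
\end{table}

\subsection{Related work}

The model and the notions of regret are due to \cite{LPS}, and we are not aware of a later improvement of their mean regret bound. With stochastic base rewards the model is a case of \emph{rotting bandits} \cite{LCM}. There, Seznec et al.\ \cite{Sez} obtain regret $\wt O(\sqrt{KT})$ without knowing the decay.

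The total fidelity reward is a concave function of the proportions of plays. Such objectives were studied with stochastic feedback by Agrawal and Devanur \cite{AD} and by Berthet and Perchet \cite{BP}. The latter paper is the closest precedent for our fast rates. In our normalization it proves regret $\wt O(\sqrt{KT})$ for smooth objectives, and polylogarithmic regret for smooth, strongly concave objectives whose maximizer is away from the boundary of the simplex. Fast rates for regularized stochastic bandits also appear in \cite{FBP,Ji}. These results rely on confidence intervals and do not cover adversarial rewards. Even-Dar et al.\ \cite{EKMM} study adversarial problems with non-additive objectives under full information.

We use several known tools: linearization of a concave payoff \cite{Zin}, the square-root regularizer of Audibert and Bubeck \cite{AB}, and restarts that exploit curvature, as in Hazan and Kale \cite{HK}. Describing a minimax rate by a Hellinger-type modulus goes back to Donoho and Liu \cite{DL}. Our general lower bound follows Assouad's method \cite{Ass}. The martingale adversary of Section~\ref{sec:examples} is in the spirit of the lower bound for quadratic loss in \cite{AABR}. The new ingredients of the upper bound are a regularizer built from the modulus $\Gamma$, and a way of cancelling the sampling noise in the numbers of plays.

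\section{Problem setup}

There are $K\ge2$ arms and $T\ge K$ rounds. An oblivious adversary fixes base rewards $X_t=(X_{t,1},\dots,X_{t,K})\in[0,1]^K$ for $t\in[T]$. In round $t$ the player chooses an arm $J_t$, possibly at random, and observes $X_{t,J_t}$. The $n$th play of arm $j$ also earns the fidelity reward $f_j(n)$, where $f_j:[T]\to[0,1]$ is nonincreasing. The player knows $T$ and $f_1,\dots,f_K$. We write $N_T=(N_{T,1},\dots,N_{T,K})$ for the final numbers of plays, and $F_j(n)=\sum_{i\le n}f_j(i)$. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

\subsection{Regret}

A \emph{type} is a vector $N$ of $K$ nonnegative integers with sum $T$. Let
\[
\sigma(\mu,N)=\sum_{j=1}^K\big(\mu_jN_j+F_j(N_j)\big),\qquad \Phi(\mu)=\max_N\sigma(\mu,N),\qquad \wh\mu_T=\frac1T\sum_{t=1}^TX_t .
\]
The \emph{mean regret} of a policy $\pi$ and its minimax value are
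\[
\Reg_T^\natural(\pi)=\Phi(\wh\mu_T)-\E\Big[\sum_{t=1}^TX_{t,J_t}+\sum_{j=1}^KF_j(N_{T,j})\Big],\qquad
\Reg_T^*=\inf_\pi\sup_{X_1,\dots,X_T}\Reg_T^\natural(\pi).
\]
The weak regret of \cite{LPS} is at most the mean regret (their Proposition~1), so our upper bounds apply to it too.

If the base rewards are independent Bernoulli variables with mean vector $\mu$, then the expected reward of a policy is $\E\sigma(\mu,N_T)$. Since $\Phi$ is convex, $\E\Phi(\wh\mu_T)\ge\Phi(\mu)$. Hence
\begin{equation}\label{eq:sto}
\Reg_T^{\rm sto}:=\inf_\pi\sup_{\mu\in[0,1]^K}\big(\Phi(\mu)-\E\sigma(\mu,N_T)\big)\le\Reg_T^* .
\end{equation}

\subsection{Fidelity reward functions}

Extend $f_j$ to $[0,T]$ by $f_j(x)=f_j(\lceil x\rceil)$ and $f_j(0)=f_j(1)$, and put $F_j(x)=\int_0^xf_j$. Let $\Delta_K$ be the standard simplex. Then $\Phi(\mu)=\max_{x\in T\Delta_K}\sigma(\mu,x)$, because both maxima equal the sum of the $T$ largest of the numbers $\mu_j+f_j(n)$, $j\in[K]$, $n\in[T]$.

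For $q\in\Delta_K$ define
\[
h(q)=\frac1T\sum_jF_j(Tq_j),\qquad g_j(s)=f_j(Ts),\qquad g(q)=(g_1(q_1),\dots,g_K(q_K)).
\]
The function $h$ is concave with supergradient $g$, and $|h(p)-h(q)|\le\|p-q\|_1/2$. We compare points of the simplex by
\begin{gather*}
d(p,q)=\sum_j|\sqrt{p_j}-\sqrt{q_j}|,\qquad B(p,q)=\sum_j|p_j-q_j|\,|g_j(p_j)-g_j(q_j)|,\\
D(u,q)=h(q)+\ip{g(q)}{u-q}-h(u)=\sum_j\int_{\min(u_j,q_j)}^{\max(u_j,q_j)}|g_j(s)-g_j(q_j)|\,ds .
\end{gather*}
Note that $D\ge0$ and $|D(u',q)-D(u,q)|\le\|u'-u\|_1$. The \emph{modulus of flatness} at scale $\tau>0$ is
\[
\Gamma(\tau)=\sup_{p,q\in\Delta_K}\big(\sqrt\tau\,d(p,q)-\tau B(p,q)\big).
\]
For $\tau=T$ this is the quantity in the introduction. To interpret it, note that after $\tau$ rounds with proportions $p$, the mean of arm $j$ is known to within about $(\tau p_j)^{-1/2}$. The first term is roughly the effect of these errors on a comparison of $p$ with $q$. The second term measures how strongly the fidelity rewards resist a move from $p$ to $q$.

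\begin{lemma}\label{lem:gamma}
(a) $0<\Gamma(\tau)\le\sqrt{2K\tau}$ and $\Gamma(T)\ge K/2$.

(b) $\Gamma(\tau)/\sqrt\tau$ is nonincreasing, and $\Gamma(\tau')\le2\Gamma(\tau)$ whenever $\tau'\le\tau$.

(c) $\sqrt\tau\,d(u,q)\le4\Gamma(\tau)+4\tau D(u,q)$ for all $u,q\in\Delta_K$.
\end{lemma}

\begin{proof}
(a) By the Cauchy--Schwarz inequality, $d\le\sqrt{2K}$. If $K\ge3$, form $\lfloor(K-1)/2\rfloor$ pairs of arms. Let $Tp$ equal $(1,0)$ and $Tq$ equal $(0,1)$ on each pair, and put the remaining mass on one further arm. Then $B=0$ and $\sqrt T d\ge K/2$. If $K=2$, take $Tp=(0,T)$ and $Tq=(s,T-s)$ with $s\uparrow1$, for which again $B=0$.

(b) The first claim is immediate. Cut the segment from $p$ to $q$ into $m$ equal pieces. Each coordinate is monotone along the segment, so
\begin{equation}\label{eq:cut}
\sum_{\text{pieces}}d=d(p,q),\qquad\sum_{\text{pieces}}B=\frac{B(p,q)}m .
\end{equation}
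Thus $\sqrt\tau d(p,q)-\tau B(p,q)/m\le m\Gamma(\tau)$, that is, $\Gamma(\tau/m^2)\le\Gamma(\tau)$. For $m=\lceil\sqrt{\tau/\tau'}\rceil$, the first claim gives $\Gamma(\tau')\le2\Gamma(\tau/m^2)$.

(c) Let $z=(u+q)/2$. Coordinate by coordinate, $B(q,z)\le D(u,q)$ and $d(u,q)\le4d(q,z)$. Apply the definition of $\Gamma$ to $q$ and $z$.
\end{proof}

\section{Loyalty points model: decreasing fidelity rewards}

\subsection{Stochastic rewards}

We begin with a lower bound, which sets the target for the adversarial problem. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Suppose that the nonincreasing fidelity functions take values in $[0,1-\kappa]$, where $0<\kappa\le1$. Then
\[
\Reg_T^*\ge\Reg_T^{\rm sto}\ge\frac{c\,\kappa^2\,\Gamma(T)}{\min\{K,\log T\}\log^2K}.
\]
\end{theorem}

The condition on the range lets the base rewards offset any difference between fidelity rewards, and it cannot simply be dropped. If $K=2$, $f_1\equiv1$ and $f_2\equiv0$, then always playing arm $1$ has zero regret, although $\Gamma(T)=2\sqrt T$.

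\subsection{Adversarial rewards}

Fix the base rewards, and let $u\in\Delta_K$ satisfy $\Phi(\wh\mu_T)=\sum_t(\ip u{X_t}+h(u))$. For a point $q_t\in\Delta_K$ chosen before round $t$, define the losses
\[
\ell_{t,j}=2-X_{t,j}-g_j(q_{t,j})\in[0,2].
\]
The player can compute $\ell_{t,J_t}$, and we have the identity
\begin{equation}\label{eq:lin}
\Phi(\wh\mu_T)-\sum_{t=1}^T\big(\ip{q_t}{X_t}+h(q_t)\big)=\sum_{t=1}^T\big(\ip{\ell_t}{q_t-u}-D(u,q_t)\big).
\end{equation}
We bound the linear terms by following the regularized leader. Let $\psi(q)=\sum_j\psi_j(q_j)$. We assume that each $\psi_j$ is continuous on $[0,\infty)$, that $\psi_j'(0+)=-\infty$, and that $\psi_j''$ is positive, continuous and nonincreasing on $(0,\infty)$. Write $D_\psi(q,r)=\psi(q)-\psi(r)-\ip{\nabla\psi(r)}{q-r}$. The next lemma is standard; see \cite[Chapter 28]{LS}.

\begin{lemma}\label{lem:ftrl}
Let $\cQ\subset\Delta_K$ be closed and convex and contain a positive vector. Let $r\in(0,\infty)^K$, $\eta>0$ and $\wh\ell_1,\dots,\wh\ell_\tau\in[0,\infty)^K$. Then the points
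\begin{equation}\label{eq:ftrl}
q_t=\argmin_{q\in\cQ}\Big\{\eta\sum_{s<t}\ip{\wh\ell_s}q+D_\psi(q,r)\Big\}
\end{equation}
are positive, and for all $v\in\cQ$,
\[
\sum_{t=1}^\tau\ip{\wh\ell_t}{q_t-v}\le\frac{D_\psi(v,r)}\eta+\frac\eta2\sum_{t=1}^\tau\sum_j\frac{\wh\ell_{t,j}^{\,2}}{\psi_j''(q_{t,j})}.
\]
\end{lemma}

\begin{proof}
Positivity follows from $\psi_j'(0+)=-\infty$. Let $\Lambda_t$ be the objective in \eqref{eq:ftrl}. By optimality of $q_t$,
\[
\Lambda_{t+1}(q_{t+1})-\Lambda_t(q_t)\ge\eta\ip{\wh\ell_t}{q_{t+1}}+D_\psi(q_{t+1},q_t).
\]
Sum over $t$, and use $\Lambda_1\ge0$ and $\Lambda_{\tau+1}(q_{\tau+1})\le\Lambda_{\tau+1}(v)$. It remains to bound $\ip{\wh\ell_t}{q_t-q_{t+1}}-D_\psi(q_{t+1},q_t)/\eta$. A coordinate that increases contributes at most $0$. One that decreases by $\delta$ contributes at most $\wh\ell_{t,j}\delta-\psi_j''(q_{t,j})\delta^2/(2\eta)$. Maximizing over $\delta$ gives the claim.
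\end{proof}

Dropping the terms $D(u,q_t)$ in \eqref{eq:lin} already gives the optimal worst-case rate.

\begin{theorem}\label{thm:worst}
Let $\pi$ draw $J_t$ from the distribution $q_{t,j}=\big(\lambda_t+(2T)^{-1/2}\sum_{s<t}\wh\ell_{s,j}\big)^{-2}$. Here $\wh\ell_{t,j}=\ell_{t,j}\one_{\{J_t=j\}}/q_{t,j}$, and $\lambda_t$ is the normalizing constant for which all the expressions in parentheses are positive. Then, for all nonincreasing fidelity functions and all base rewards,
\[
\Reg_T^\natural(\pi)\le7\sqrt{KT}.
\]
\end{theorem}

\begin{proof}
This is \eqref{eq:ftrl} with $\cQ=\Delta_K$, $\psi_j(s)=-2\sqrt s$, uniform $r$ and $\eta=(2T)^{-1/2}$. The estimates are unbiased, and their conditional second moments are at most $4/q_{t,j}$. By Lemma~\ref{lem:ftrl},
\[
\E\sum_t\ip{\ell_t}{q_t-u}\le\frac{2\sqrt K}\eta+4\eta\,\E\sum_{t,j}\sqrt{q_{t,j}}\le4\sqrt{2KT}.
\]
The vector $Z=\sum_tq_t-N_T$ is a sum of martingale differences, so $\E\|Z\|_1^2\le K\sum_j\E Z_j^2\le KT$. The total fidelity reward is $Th(N_T/T)\ge\sum_th(q_t)-\|Z\|_1/2$. By \eqref{eq:lin}, the mean regret is at most $(4\sqrt2+1/2)\sqrt{KT}$.
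\end{proof}

Each round requires one monotone root search, with $O(K)$ operations per evaluation. The order $\sqrt{KT}$ cannot be improved when $f_j\equiv0$, since this is the classical bandit problem \cite{ACFS}.

\subsection{Minimizing the mean regret}

The proof of Theorem~\ref{thm:worst} pays $\sqrt{KT}$ twice: once for learning, and once for the random difference between $N_T$ and $\sum_tq_t$. To reach $\Gamma(T)$ we have to reduce both costs.

For the first, we play in epochs and restart \eqref{eq:ftrl} near a random iterate $p$ of the previous epoch. The terms $-D(u,q_t)$ of that epoch pay for the restart, provided that $D_\psi$ is dominated by $D$. The following lemma, proved in Appendix~\ref{app:reg}, supplies such a regularizer even when the fidelity functions are staircases. It behaves like the entropy below an arm-specific threshold $\alpha_j$ and like the logarithmic barrier above it.

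\begin{lemma}\label{lem:reg}
For every $\tau>0$ there are weights $\alpha_j>0$ with $\sum_j\alpha_j\le1$ and the following property. Let
\[
\psi_j(s)=\frac{s\log s-(\alpha_j+s)\log(\alpha_j+s)}{\alpha_j},\qquad\text{so that}\qquad\psi_j''(s)=\frac1{s(\alpha_j+s)},
\]
and let $r_j(p)=\max\{p_j,\,(80\,\alpha_j\Gamma(\tau))^2/\tau\}$. Then for all $u,p\in\Delta_K$,
\[
D_\psi(u,r(p))\le1500\,\Gamma(\tau)\Big(D(u,p)+\frac{20\,\Gamma(\tau)}\tau\Big).
\]
\end{lemma}

For the second cost, we add the sampling error of each epoch to the sampling probabilities of the next one. This error has mean zero and the adversary is oblivious, so the correction hardly changes the expected base reward. The epochs shrink towards the end of the game, so that little error remains uncorrected.

Let $m\ge0$ be the largest integer such that $\tau^*=T-2(2^m-1)K\ge2^mK$. Then $\tau^*<4\cdot2^mK$. We use $M=2m+1$ epochs, with lengths
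\[
(\tau_1,\dots,\tau_M)=(K,\,2K,\,\dots,\,2^{m-1}K,\ \tau^*,\ 2^{m-1}K,\,\dots,\,2K,\,K).
\]
Consecutive lengths differ by a factor of at most $8$, and $\tau_1,\tau_M\le4K$. The policy is given in Figure~\ref{fig:alg}, where $t\in e$ means that round $t$ belongs to epoch $e$.

\begin{figure}[t]
\centering
\fbox{\parbox{0.92\textwidth}{
\textbf{Initialize:} $Z^0=0$ and $p^1=(1/K,\dots,1/K)$.

\textbf{For} $e=1,\dots,M$:
\begin{enumerate}
\item Take $\psi$ and $r=r(p^e)$ from Lemma~\ref{lem:reg} with $\tau=\tau_e$. Set $\eta_e=24000\,\Gamma(\tau_e)/\tau_e$.
\item Set $\wh Z^e=Z^{e-1}$ if $\|Z^{e-1}\|_1<\tau_e/2$, and $\wh Z^e=0$ otherwise. Let
\[\cQ_e=\{q\in\Delta_K:\ q_j\ge2|\wh Z_j^e|/\tau_e\text{ for all }j\}.\]
\item For each $t\in e$, compute $q_t$ by \eqref{eq:ftrl} on $\cQ_e$ with $\eta=\eta_e$, using only the losses of this epoch. Draw $J_t$ from $\wt q_t=q_t+\wh Z^e/\tau_e$ and set $\wh\ell_{t,j}=\ell_{t,j}\one_{\{J_t=j\}}/\wt q_{t,j}$.
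\item Set $Z_j^e=\sum_{t\in e}(\wt q_{t,j}-\one_{\{J_t=j\}})$. Set $p^{e+1}=q_s$ for a uniformly random $s\in e$.
\end{enumerate}}}
\caption{Regularized leader with restarts and corrected counts.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
Consider the adversarial loyalty-points problem with nonincreasing fidelity functions taking values in $[0,1]$. For all base rewards, the policy $\pi$ of Figure~\ref{fig:alg} satisfies
\[
\Reg_T^\natural(\pi)\le C\sum_{k=0}^{\lfloor\log_2(T/K)\rfloor}\big(\Gamma(2^kK)+K\big)\le C'\,\Gamma(T)\Big(1+\log\frac{2KT}{\Gamma(T)^2}\Big),
\]
where $C$ and $C'$ are numerical constants.
\end{theorem}

\begin{proof}
The lower bounds defining $\cQ_e$ sum to less than $1$, so $\cQ_e$ contains a positive vector. The coordinates of $\wh Z^e$ sum to zero. Hence $\wt q_t\in\Delta_K$, and
\begin{equation}\label{eq:ratio}
q_{t,j}/2\le\wt q_{t,j}\le3q_{t,j}/2 .
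\end{equation}
Define $\bar q^e=\tau_e^{-1}\sum_{t\in e}q_t$ and the nonnegative quantities
\[
P_e=\sum_{t\in e}D(u,q_t),\qquad P_e'=\sum_{t\in e}D(q_t,\bar q^e)=\tau_eh(\bar q^e)-\sum_{t\in e}h(q_t).
\]

\emph{Step 1: the sampling errors.} Since $Z^e$ is a sum of martingale differences, $\E Z^e=0$ and $\E\|Z^e\|_1^2\le K\tau_e$. Therefore, for $e<M$,
\[
\|\E\wh Z^{e+1}\|_1\le\E\|\wh Z^{e+1}-Z^e\|_1\le\frac{2\,\E\|Z^e\|_1^2}{\tau_{e+1}}\le16K .
\]
The base rewards are deterministic, so $\E\sum_tX_{t,J_t}\ge\E\sum_t\ip{q_t}{X_t}-16KM$. Moreover,
\[
N_T-\sum_tq_t=\sum_{e<M}(\wh Z^{e+1}-Z^e)-Z^M\qquad\text{and}\qquad\|Z^M\|_1\le8K .
\]
By the Lipschitz property and concavity of $h$, the expected fidelity reward is at least $\E\sum_e\tau_eh(\bar q^e)-8KM$. With \eqref{eq:lin}, we obtain
\begin{equation}\label{eq:step1}
\Reg_T^\natural(\pi)\le\sum_{e=1}^M\E\Big[\sum_{t\in e}\ip{\ell_t}{q_t-u}-P_e-P_e'\Big]+24KM .
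\end{equation}

\emph{Step 2: one epoch.} The point $u$ need not belong to $\cQ_e$. Let
\[
H_e=\sum_j\big(2|\wh Z_j^e|-\tau_eu_j\big)_+ .
\]
Raise the coordinates of $u$ that violate their lower bounds, and remove the same total mass from the others without violating theirs. This gives a point $u^e\in\cQ_e$, determined before epoch $e$ starts, with $\tau_e\|u^e-u\|_1=2H_e$. Since the losses lie in $[0,2]$, we have $\sum_{t\in e}\ip{\ell_t}{u^e-u}\le2H_e$.

Apply Lemma~\ref{lem:ftrl} with $v=u^e$. The loss estimates are conditionally unbiased. By \eqref{eq:ratio}, the conditional expectation of $\sum_j\wh\ell_{t,j}^{\,2}/\psi_j''(q_{t,j})$ is at most $8\sum_j(\alpha_j+q_{t,j})\le16$. So the second term of the lemma has expectation at most $8\eta_e\tau_e=C\Gamma(\tau_e)$. By Lemma~\ref{lem:reg}, the first term is at most
\[
\frac{\tau_e}{16}D(u^e,p^e)+\frac54\Gamma(\tau_e)\le\frac{\tau_e}{16}D(u,p^e)+\frac{H_e}8+\frac54\Gamma(\tau_e).
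\]
For $e\ge2$ we have $\E D(u,p^e)=\E P_{e-1}/\tau_{e-1}$ and $\tau_e\le8\tau_{e-1}$. Hence
\begin{equation}\label{eq:step2}
\E\sum_{t\in e}\ip{\ell_t}{q_t-u}\le\frac12\E P_{e-1}+3\,\E H_e+C\Gamma(\tau_e).
\end{equation}
For $e=1$ we have $H_1=0$ and $D\le2$, so the left-hand side is at most $K+C\Gamma(\tau_1)$.

\emph{Step 3: the cost of the constraints.} Fix $e\ge2$ and an arm $j$, and write $\tau'=\tau_{e-1}$ and $\bar q=\bar q^{e-1}$. Let $V_t$ be the sum of $\wt q_{s,j}$ over the rounds $s\le t$ of epoch $e-1$, and let $V$ be its final value. The process $V_t$ is predictable. Split $Z_j^{e-1}=Z'+Z''$, where $Z'$ collects the rounds with $V_t\le6\tau'u_j$.

We have $\E Z'^2\le6\tau'u_j$. The inequality $(x-a)_+\le x^2/(4a)$ then gives $\E(2|Z'|-\tau_eu_j)_+\le48$. (If $u_j=0$, then $Z'=0$.)

The predictable quadratic variation of $Z''$ is at most $V\one_{\{V>6\tau'u_j\}}$. By \eqref{eq:ratio}, $V\le3\tau'\bar q_j/2$. So $V>6\tau'u_j$ implies $\bar q_j>4u_j$, and hence $\sqrt{\bar q_j}\le2|\sqrt{\bar q_j}-\sqrt{u_j}|$. A martingale $S$ started at $0$, with predictable quadratic variation $\langle S\rangle$, satisfies $\E|S|\le3\E\langle S\rangle^{1/2}$. This classical fact follows by integrating the stopping-time bound $\PP(|S|>a)\le\PP(\langle S\rangle>a^2)+a^{-2}\E\min\{\langle S\rangle,a^2\}$. Thus $2\E|Z''|\le15\sqrt{\tau'}\,\E|\sqrt{\bar q_j}-\sqrt{u_j}|$. Summing over the arms,
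\[
3\,\E H_e\le144K+45\sqrt{\tau'}\,\E\,d(\bar q,u).
\]

Let $\delta=1/360$. Lemma~\ref{lem:gamma}(c) at scale $\delta^2\tau'$, together with part (b), shows that
\[
\sqrt{\tau'}\,d(v,q)\le8\Gamma(\tau')/\delta+4\delta\tau'D(v,q)\qquad\text{for all }v,q\in\Delta_K .
\]
Apply this to both terms on the right of $d(\bar q,u)\le d(u,q_t)+d(q_t,\bar q)$, and average over the rounds of epoch $e-1$. We get
\begin{equation}\label{eq:step3}
3\,\E H_e\le144K+C\Gamma(\tau_{e-1})+\frac12\E\big(P_{e-1}+P_{e-1}'\big).
\end{equation}

\emph{Step 4: summation.} Substitute \eqref{eq:step2} and \eqref{eq:step3} into \eqref{eq:step1}. Every $P_e$ and $P_e'$ ends up with a nonpositive coefficient, so $\Reg_T^\natural(\pi)\le C\sum_e(\Gamma(\tau_e)+K)$. By Lemma~\ref{lem:gamma}(b), $\Gamma(\tau^*)\le2\Gamma(2^mK)$. This proves the first inequality.

For the second, write $\Gamma=\Gamma(T)$ and use $\Gamma(\tau)\le\min\{\sqrt{2K\tau},2\Gamma\}$ for $\tau=2^kK$. The terms with $\sqrt{2K\tau}\le\Gamma$ are dominated by a geometric series with sum at most $C\Gamma$. There are at most $1+\log_2(2KT/\Gamma^2)$ other terms, each at most $2\Gamma$. Finally, $x\log(2e^2KT/x^2)$ is increasing on $(0,\sqrt{2KT}]$ and $\Gamma\ge K/2$. Hence $\Gamma\log(2e^2KT/\Gamma^2)\ge(K/2)\log(8e^2T/K)$, which absorbs the terms equal to $K$.
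\end{proof}

\begin{remark}
The weights $\alpha_j$ and the numbers $\Gamma(\tau_e)$ depend only on $T$ and the fidelity functions, and are fixed before play starts. Given these, each round again reduces to a search for one Lagrange multiplier. We make no claim about the cost of the preprocessing, and we have not optimized the constants.
\end{remark}

\subsection{Unknown fidelity functions or horizon}

Both policies use the values $f_j(Tq_{t,j})$, which typically concern plays that have not yet been made. In the stochastic problem such knowledge is not needed \cite{Sez}, but here it is. The argument resembles the one in \cite{Sez} for mixtures of rested and restless arms.

\begin{proposition}
Let $K=2$ and $T=2m$. A policy that learns $f_j(n)$ only at the $n$th play of arm $j$ has mean regret at least $T/16$ on some instance. There are also known fidelity functions for which a policy that is not told whether the horizon is $m$ or $2m$ has mean regret at least $T/16$ on some instance.
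\end{proposition}

\begin{proof}
Let $f_2\equiv0$ and $X_{t,2}=1/2$. In case (I), let $f_1\equiv1$ and $X_{t,1}=0$. In case (II), let $f_1(n)=\one_{\{n\le m\}}$ and $X_{t,1}=\one_{\{t>m\}}/2$. The two cases look the same in the first $m$ rounds. Let $a$ be the expected number of plays of arm $1$ in these rounds.

The regret in case (I) is at least $(m-a)/2$. In case (II), the type $(m,m)$ has value $7m/4$ and the player earns at most $2m-a/2$. The two regrets therefore sum to at least $m/4$. For the second claim, replace case (I) by case (II) stopped at time $m$.
\end{proof}

\section{Loyalty points model: linear and polynomial decay}\label{sec:examples}

We now evaluate the bounds for two common models of fatigue. The notation $\asymp$ means equality up to constant factors.

\begin{theorem}\label{thm:examples}
Suppose that all arms have the same fidelity function $f$.

(a) If $f(n)=(1-n/T)/2$ and $T$ exceeds a numerical constant, then $\Reg_T^*\asymp\min\{KT^{1/3},\sqrt{KT}\}$.

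(b) If $f(n)=n^{-\beta}/2$ with $0<\beta<1/2$, and $T/K$ is large enough, then
\[
cK(T/K)^\beta\le\Reg_T^*\le CK(T/K)^\beta\log(T/K).
\]

(c) In the setting of (b) with $K=2$, we have $\Reg_T^*\asymp T^\beta\log T$.

In (b) and (c), the constants and the threshold for $T/K$ depend only on $\beta$.
\end{theorem}

\begin{proof}
The lower bounds in (a) and (b) are proved in Appendix~\ref{app:examples}.

For the upper bound in (a), let $\delta=|p_j-q_j|$, so that $|g_j(p_j)-g_j(q_j)|\ge(\delta-1/T)/2$. For $\tau\le T$, the contribution of arm $j$ to $\sqrt\tau d-\tau B$ is at most $\sqrt{\tau\delta}-\tau\delta^2/2+\delta/2\le\tau^{1/3}+\delta/2$. Hence $\Gamma(\tau)\le K\tau^{1/3}+1$. Apply the first inequality of Theorem~\ref{thm:main}, and Theorem~\ref{thm:worst}.

For the upper bound in (b), consider an arm with allocations $x\le y=x+\delta$. If $\delta\le2$, it contributes at most $\sqrt2$ to $\Gamma(T)$. Otherwise it contributes at most $\delta/\sqrt y-c\delta^2y^{-1-\beta}\le Cy^\beta$. The values $y$ of the $K$ arms sum to at most $2T$, so $\Gamma(T)\le CK(T/K)^\beta$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:gamma}(b).

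It remains to prove the lower bound in (c). Let $\phi(a)$ be the maximum of $ax+F(x)+F(T-x)$ over $x\in\{0,\dots,T\}$, and let $x(a)$ be a maximizer. Then $x(\cdot)$ is a nondecreasing subgradient of $\phi$. The function $\chi(x)=f(T-x+1)-f(x)$ is increasing, and an interior maximizer satisfies $\chi(x(a))\le a\le\chi(x(a)+1)$. For a small $c_1>0$ and large $T$, it follows that $x(a)$ and $x(a)+1$ lie in $[T/4,3T/4]$ whenever $|a|\le c_1T^{-\beta}$. On this interval the increments of $\chi$ are at most $CT^{-1-\beta}$. Therefore
\begin{equation}\label{eq:elastic}
x(a')-x(a)\ge cT^{1+\beta}(a'-a)-1\qquad\text{for }-c_1T^{-\beta}\le a<a'\le c_1T^{-\beta}.
\end{equation}

Let $t_0=\lceil C_0T^{2\beta}\rceil$ for a large constant $C_0$. Let $\xi_t=0$ for $t\le t_0$, and let the $\xi_t$, $t>t_0$, be independent and uniform on $\{-1/4,1/4\}$. Define
\[
S_t=\sum_{s\le t}\frac{\xi_s}{2s},\qquad X_{t,1}=\frac12+S_{t-1}+\xi_t,\qquad X_{t,2}=\frac12 .
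\]
We have $|S_t|\le\log T$, and $\PP(|S_t|>1/4)\le2e^{-2t_0}$ by Hoeffding's inequality. So clipping $X_{t,1}$ to $[0,1]$ changes the expected reward and the expected benchmark by $o(1)$, and we may evaluate both with the unclipped values.

The choice $J_t$ depends only on $\xi_1,\dots,\xi_{t-1}$ and independent randomization, and $S_t$ is a martingale. Hence $\E[\one_{\{J_t=1\}}(S_{t-1}+\xi_t)]=\E[\one_{\{J_t=1\}}S_T]$, and every policy earns at most $T/2+\E\phi(S_T)$ in expectation. On the other hand,
\[
\wh\mu_{T,1}-\frac12=\frac1T\sum_s\xi_s\Big(1+\frac{T-s}{2s}\Big)=S_T+\frac1{2T}\sum_s\xi_s .
\]
The benchmark is $T/2+\phi(\wh\mu_{T,1}-1/2)$. By convexity of $\phi$,
\[
\Reg_T^*+o(1)\ge\frac1{2T}\sum_{s>t_0}\E[\xi_sx(S_T)]=\frac1{16T}\sum_{s>t_0}\E\Big[x\Big(S^{(s)}+\frac1{8s}\Big)-x\Big(S^{(s)}-\frac1{8s}\Big)\Big],
\]
where $S^{(s)}=S_T-\xi_s/(2s)$. The variance of $S^{(s)}$ is at most $1/(64t_0)$. So, if $C_0$ is large enough, \eqref{eq:elastic} applies with probability at least $1/2$. For large $T$ the $s$th expectation is thus at least $cT^{1+\beta}/s$. We conclude that $\Reg_T^*\ge cT^\beta\log(T/t_0)$, which is of order $T^\beta\log T$.
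\end{proof}

In case (c) we have $\Gamma(T)=O(T^\beta)$. Hence the logarithm in Theorem~\ref{thm:main} cannot be removed.

\section{Conclusion}

With decreasing fidelity rewards, the adversarial loyalty-points problem has the same worst-case order of mean regret as the classical bandit problem. For particular fidelity functions it can be much easier, and $\Gamma(T)$ measures by how much. Since the lower bound in \eqref{eq:main} uses Bernoulli rewards, an oblivious adversary costs at most logarithmic factors over a stochastic one whenever the fidelity rewards stay bounded away from $1$.

The two sides of \eqref{eq:main} do not match up to constants, and we do not claim that the power of the logarithm in the lower bound is sharp. It also remains open to characterize the regret when the fidelity rewards span all of $[0,1]$. Finally, the correction of the counts relies on the adversary being oblivious, and we do not know which of the fast rates survive against an adaptive one.

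\appendix

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Reduction to tests on single arms}

For $x\in T\Delta_K$, let $R_\mu(x)=\Phi(\mu)-\sigma(\mu,x)$. Let $R_{\mu,j}(n)$ be the minimum of $R_\mu(x)$ subject to $x_j=n$.

\begin{lemma}\label{lem:split}
For all $\mu$ and all $x\in T\Delta_K$, we have $\sum_jR_{\mu,j}(x_j)\le2R_\mu(x)$.
\end{lemma}

\begin{proof}
Let $x^*$ be optimal for $\mu$, and let $\delta=x-x^*$. We can write $R_\mu(x^*+s)=\sum_i\rho_i(s_i)$, where each $\rho_i$ is convex and $\rho_i(0)=0$. For $j$ with $\delta_j>0$, put $\lambda_j=\delta_j/\sum_i(\delta_i)_+$. Starting from $x^*$, move coordinate $j$ by $\delta_j$, and move each coordinate $i$ with $\delta_i<0$ by $\lambda_j\delta_i$. The result lies in $T\Delta_K$, so
\[
R_{\mu,j}(x_j)\le\rho_j(\delta_j)+\lambda_j\sum_{i:\delta_i<0}\rho_i(\delta_i).
\]
These bounds sum to $R_\mu(x)$. The arms with $\delta_j<0$ are treated symmetrically, and those with $\delta_j=0$ contribute zero.
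\end{proof}

Given $z\in T\Delta_K$ and $W>0$, call a displacement $s$ of arm $j$ \emph{feasible} if $z_j+s\in[0,T]$. For feasible $s$ and for $\theta\ge0$, define
\begin{align*}
\varphi_j(s)&=F_j(z_j)+f_j(z_j)s-F_j(z_j+s),\\
t_j^\pm(\theta)&=\sup\{t\in[0,W]:\ \pm t\text{ is feasible and }|f_j(z_j\pm t)-f_j(z_j)|\le\theta\}.
\end{align*}
The function $\varphi_j$ is convex and nonnegative, and $\varphi_j(\pm t)\le\theta t$ for $0\le t\le t_j^\pm(\theta)$. If $t_j^\pm(\theta)<W$, then $s=\pm t_j^\pm(\theta)$ maximizes $\pm\theta s-\varphi_j(s)$ over all feasible $s$.

\begin{lemma}\label{lem:test}
Let the fidelity functions take values in $[0,1-\kappa]$. Let $U\subset[K]$, $n\ge1$ and $\gamma>0$, and let $L\ge1$ be an integer. Let $w_j>0$, $j\in U$, satisfy $\sum_{j\in U}w_j\le W$. Suppose that
\begin{enumerate}
\item[(i)] $z_j\le n$ for all $j\in U$, and $3\gamma(L+1)\le\kappa/(8\sqrt n)$;
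\item[(ii)] whenever $|t|\le W$, there are feasible $(s_i)_{i\notin U}$ with $\sum_is_i=t$ and $\sum_i\varphi_i(s_i)\le\gamma W$;
\item[(iii)] $t_j^\pm(3\gamma)\ge w_j$ and $t_j^\pm(3\gamma(L+1))\le2^Lt_j^\pm(3\gamma)$ for all $j\in U$ and both signs.
\end{enumerate}
Then $\Reg_T^{\rm sto}\ge\gamma\sum_{j\in U}w_j/256$.
\end{lemma}

\begin{proof}
By (iii) and the pigeonhole principle, for each $j\in U$ and each sign there is $\theta_j^\pm\in\{6\gamma,9\gamma,\dots,3\gamma(L+1)\}$ such that
\[
t_j^\pm(\theta_j^\pm)\le2m_j^\pm,\qquad\text{where }m_j^\pm=t_j^\pm(\theta_j^\pm-3\gamma)\ge w_j .
\]
Independently for $j\in U$, let $\zeta_j=\pm\theta_j^\pm$ with probability $w_j/(16m_j^\pm)$, and let $\zeta_j=0$ otherwise. Put $\zeta_j=0$ for $j\notin U$. The base rewards are Bernoulli with means
\[
\mu_j=1-\kappa/2-f_j(z_j)+\zeta_j\in[\kappa/4,\,1-\kappa/4].
\]
For feasible displacements with $\sum_is_i=0$, we have $\sigma(\mu,z+s)-\sigma(\mu,z)=\sum_i(\zeta_is_i-\varphi_i(s_i))$.

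Let $\delta_i=\pm t_i^\pm(\theta_i^\pm)$ if $\zeta_i=\pm\theta_i^\pm$, and $\delta_i=0$ if $\zeta_i=0$. Then $\E\sum_i|\delta_i|\le W/4$. Fix $j\in U$. With probability at least $1/2$, we have $\sum_{i\ne j}|\delta_i|\le W/2$. We condition on values of $(\zeta_i)_{i\ne j}$ for which this holds. Then each $\delta_i$, $i\ne j$, maximizes $\zeta_is-\varphi_i(s)$.

Let $\Psi(t)$ be the maximum of $\sum_{i\ne j}(\zeta_is_i-\varphi_i(s_i))$ over feasible displacements with $\sum_{i\ne j}s_i=-t$. Taking $s_i=\delta_i$ on $U\setminus\{j\}$ and using (ii) outside $U$ shows that $\Psi(\pm W/2)\ge\Psi(0)-\gamma W$. Since $\Psi$ is concave,
\[
\Psi(t)\ge\Psi(0)-2\gamma|t|\qquad\text{for }|t|\le W/2 .
\]
If $\zeta_j=\theta_j^+$, then the concave function $\zeta_jt-\varphi_j(t)+\Psi(t)$ therefore increases by at least $\gamma m_j^+/2$ between $t=0$ and $t=m_j^+/2$. Consequently $R_{\mu,j}(N_{T,j})\ge\gamma m_j^+/2$ whenever $N_{T,j}\le z_j$. In the same way, if $\zeta_j=-\theta_j^-$, then $R_{\mu,j}(N_{T,j})\ge\gamma m_j^-/2$ whenever $N_{T,j}>z_j$.

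Let $\PP_+$ and $\PP_-$ be the laws under these two values of $\zeta_j$. The event $\{N_{T,j}\le z_j\}$ depends on arm $j$ only through its first $\lfloor z_j\rfloor$ observations. By (i), the Kullback--Leibler divergence between the two laws of these observations is at most $n(\theta_j^++\theta_j^-)^2/(3\kappa/16)\le1/3$. Pinsker's inequality gives
\[
\PP_+(N_{T,j}\le z_j)+\PP_-(N_{T,j}>z_j)\ge1/2 .
\]
For either sign, the prior probability times the loss equals $\gamma w_j/32$. Removing the conditioning, we get $\E R_{\mu,j}(N_{T,j})\ge\gamma w_j/128$. Sum over $j\in U$ and apply Lemma~\ref{lem:split}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower bound for given fidelity functions)}

The first inequality is \eqref{eq:sto}. For $x,y\in T\Delta_K$, write $b(x,y)=TB(x/T,y/T)$. Choose $x$ and $y$ such that $d_0=\sum_j|\sqrt{x_j}-\sqrt{y_j}|$ satisfies $d_0-b(x,y)\ge\Gamma(T)/2$. Then $b(x,y)\le d_0$ and $d_0\ge\Gamma(T)/2\ge K/4$.

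\emph{Selecting a scale.} By symmetry, we may assume that the arms with $y_j>x_j$ contribute at least $d_0/2$ to $d_0$. Those among them with $y_j\le2^{-8}$ contribute at most $K/16\le d_0/4$. Divide the others into classes according to the integer $k\ge-7$ for which $2^{k-1}<y_j\le2^k$. The number $J$ of nonempty classes is at most $\min\{K,\log_2T+9\}$.

For a class $V$, let $d_V=\sum_{j\in V}(\sqrt{y_j}-\sqrt{x_j})$, $W_V=\sum_{j\in V}(y_j-x_j)$ and $\lambda_V=W_V/\sum_i(y_i-x_i)_+$. Define $y^V\in T\Delta_K$ by
\[
y_j^V=y_j\ \text{ if }j\in V,\qquad y_j^V=x_j+\lambda_V(y_j-x_j)\ \text{ if }y_j<x_j,\qquad y_j^V=x_j\ \text{ otherwise}.
\]
Monotonicity of the $f_j$ gives $\sum_Vb(x,y^V)\le b(x,y)\le d_0$, while $\sum_Vd_V\ge d_0/4$. So some class has $d_V-b(x,y^V)/8\ge d_0/(8J)$. Fix this class and its index $k$, and put $n=2^{k+7}\ge1$. Since $n/256<y_j\le n$ on $V$,
\begin{equation}\label{eq:class}
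\frac{\Gamma(T)}{16J}\le d_V\le\frac{16W_V}{\sqrt n},\qquad b(x,y^V)\le8d_V\le\frac{128W_V}{\sqrt n}.
\end{equation}

\emph{Selecting a flat piece.} Let
\[
L=\lceil\log_2(4K)\rceil,\qquad\gamma=\frac\kappa{24(L+1)\sqrt n},\qquad m=\Big\lceil\frac{128}{\gamma\sqrt n}\Big\rceil,\qquad W=\frac{W_V}{2m}.
\]
Cut the segment from $x$ to $y^V$ into $m$ equal pieces. By \eqref{eq:cut} and \eqref{eq:class}, some piece $[z-v,z+v]$ has $b(z-v,z+v)\le b(x,y^V)/m^2\le2\gamma W$. With $\epsilon_j=|f_j(z_j+v_j)-f_j(z_j-v_j)|$, this reads
\[
\sum_j|v_j|\epsilon_j\le\gamma W .
\]
The positive coordinates of $v$ are those in $V$, and they sum to $W$. The negative coordinates sum to $-W$.

Let $U=\{j\in V:\epsilon_j\le3\gamma,\ v_j\ge W/(4K)\}$ and $w_j=v_j$. Then $\sum_{j\in U}w_j\ge W(1-1/3-1/4)\ge W/3$. We check the conditions of Lemma~\ref{lem:test}. Condition (i) holds by construction. For (ii), take $s_i=|v_i|t/W$ if $v_i<0$ and $s_i=0$ otherwise, and note that $\varphi_i(s_i)\le|v_i|\epsilon_i$. Condition (iii) holds because $t_j^\pm(3\gamma)\ge v_j\ge2^{-L}W$. Hence, by \eqref{eq:class},
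\[
\Reg_T^{\rm sto}\ge\frac{\gamma W}{768}\ge c\,(\gamma\sqrt n)^2d_V\ge\frac{c\,\kappa^2\,\Gamma(T)}{JL^2},
\]
which is the claim. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{thm:examples}(a) and (b)}\label{app:examples}

In case (a), let $n=\min\{T^{2/3},T/K\}$ and $\lambda=1/(2T)$. In case (b), let $n=T/K$ and $\lambda=\beta n^{-1-\beta}/2$. Let $U$ consist of $\lfloor K/2\rfloor$ arms. Put $z_j=n$ on $U$, and divide the remaining plays equally among the other arms, so that every $z_j$ lies in $[n,T-n]$. We apply Lemma~\ref{lem:test} with
\[
\kappa=\frac12,\qquad L=6,\qquad\gamma=\frac1{336\sqrt n},\qquad w_j=w=\min\Big\{n,\frac\gamma{2\lambda}\Big\},\qquad W=|U|w .
\]
Condition (i) is immediate.

Let $T\to\infty$ in case (a) and $n\to\infty$ in case (b). Then $\gamma/\lambda\to\infty$, and in case (b) also $\gamma/\lambda=o(n)$. So in both cases $|f(z_j+s)-f(z_j)|=\lambda|s|+o(\gamma)$, uniformly in $K$, in $j$, and in feasible $s$ with $|s|\le30\gamma/\lambda$. Spreading $t$ equally over the arms outside $U$ moves each by at most $w$, which gives (ii). For $3\gamma\le\theta\le21\gamma$, the number $t_j^\pm(\theta)$ is the minimum of $(1+o(1))\theta/\lambda$ and a cap that is at least $w$ and does not depend on $\theta$. This gives (iii).

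We conclude that $\Reg_T^*\ge cK\gamma w$. In case (a) we have $w\ge n/336$, so the bound is $cK\sqrt n=c\min\{KT^{1/3},\sqrt{KT}\}$. In case (b) we have $w=\gamma/(2\lambda)$ for large $n$, so the bound is $cKn^\beta$. \qed

\end{document}
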